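# Unions of Two Tree Patterns with Internal Structured Variables Are Not Polynomial Time Inferable from Positive Data over Finite Alphabets of Three or More Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A term tree is an ordered tree pattern with internal structured variables, none of which is repeated. A single term tree is known to be learnable in polynomial time, both from positive data and from one positive example and queries. We show that for every finite set of at least three edge labels and every $k\ge2$, unions of at most $k$ term trees are not polynomial time inferable from positive data. Every consistent and conservative learner whose hypotheses are such unions needs update time exponential in a fixed power of the sample size. This bound uses no complexity assumption, and it holds already when every variable has one child port. We also show, under standard cryptographic assumptions, that over every finite set of at least two labels, unions of two term trees are not polynomially predictable with membership queries.

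## 1 Introduction

HTML/XML files are naturally modeled by rooted ordered trees with edge labels from a set $\Lambda$. A *term tree* describes a structure shared by such files. Its variables may occur in the interior of the tree and are replaced independently by arbitrary trees. We write $\mathcal{OTT}_\Lambda$ for the set of term trees, and $\mathcal{OTT}^1_\Lambda$ for those in which every variable has one child port.

Suzuki et al. [16, 17] showed that a single term tree is polynomial time inductively inferable from positive data. Matsumoto, Suzuki, Shoudai, Uchida and Miyahara [11] showed that, for $|\Lambda|\ge2$, it is identifiable in polynomial time from one positive example, membership queries and restricted subset queries. They ended their paper by proposing to study polynomial time inference from positive data for finite unions of term trees in $\mathcal{OTT}^1_\Lambda$. Unions are needed as soon as the documents follow more than one template. Unbounded unions are not inferable at all, by Gold's theorem [9], so the problem concerns unions of at most $k$ term trees.

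In this paper, we give a negative answer for every $k\ge2$ and every finite $\Lambda$ with $|\Lambda|\ge3$. As usual in this framework, a learner is consistent and conservative and outputs at most $k$ term trees. We show that, for an absolute constant $\delta>0$, no learner has update time $2^{O(N^\delta)}$ on samples of total size $N$. The same bound holds for finding a minimal union that covers a sample. Both bounds are unconditional. Exponential time suffices for $\mathcal{OTT}^1_\Lambda$.

Moreover, we give a lower bound that does not depend on the form of the hypotheses. For finite $\Lambda$ with $|\Lambda|\ge2$, predicting unions of two term trees with membership queries is at least as hard as predicting Boolean formulas with membership queries.

The closest earlier results are positive. Arimura, Shinohara and Otsuki gave polynomial time inference algorithms for unions of two first order tree patterns [4], and for bounded unions of several kinds of patterns over sufficiently large finite alphabets [5]. For term trees, no finite alphabet is large enough. A short paper of Hirashima et al. [10] reports polynomial time inference of unions of two term tree languages. We have not been able to consult it. By Theorem 1, such a result needs an assumption that excludes our setting, for example an infinite $\Lambda$.

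As other related works, ten Cate et al. [6] proved EXPTIME-hardness of verification and existence problems for most specific fitting tree queries. Two of our tools adapt known ideas. Describing runs of tree automata by forbidden patterns follows the hardness proof for ground reducibility [8]. Simulating a union by sliding one pattern along a path is due to Miklau and Suciu [12].

These two tools show that inclusion is hard. That alone does not make learning hard, because a learner may choose any minimal union and need never test an inclusion. Our main work is to remove this choice. We prove a compactness property for term trees that may use every label (Lemma 2). We then construct a small sample with exactly one minimal covering language, every representation of which reveals the answer to an exponential time computation (Lemma 5).

Section 2 fixes notation, and Section 3 describes the learning models. Section 4 treats positive data, and Section 5 treats membership queries.

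## 2 Preliminaries

Throughout, $\Lambda$ is a fixed finite set containing two distinct labels $a$ and $b$. A *tree* is rooted and ordered, and its edges have labels in $\Lambda$. Its *size* is its number of vertices. The *subtree at* a vertex $v$ consists of $v$ and its descendants.

**Definition 1** A *term tree* is obtained from a tree by replacing some pairwise disjoint groups of edges by *variables*. Each group consists of the edges from a vertex $u_0$ to consecutive children $u_1,\dots,u_l$, where $l\ge1$. These children are the *child ports* of the variable.

To substitute for this variable, take a tree $g$ with at least two vertices and choose $l$ of its leaves. Identify the root of $g$ with $u_0$, and the chosen leaves, from left to right, with $u_1,\dots,u_l$. The children of the root of $g$ take the place of $u_1,\dots,u_l$ among the children of $u_0$. The *language* $L(t)$ is the set of trees obtained by substituting independently for all variables of $t$.

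These are the regular ordered term trees of [11]. For a finite set $H$ of term trees, let $L(H)=\bigcup_{t\in H}L(t)$. We say that $H$ *covers* $S$ if $S\subseteq L(H)$.

We write members of $\mathcal{OTT}^1_\Lambda$ as expressions.

- $\varepsilon$ is the tree with one vertex.
- $c(P)$ and $x(P)$ are obtained by joining a new root to the root of $P$, by an edge labeled $c\in\Lambda$ and by a variable, respectively. We abbreviate $c(\varepsilon)$ and $x(\varepsilon)$ to $c$ and $x$.
- $PQ$ is obtained by identifying the roots of $P$ and $Q$, with $P$ on the left. Thus $P^j$ consists of $j$ copies of $P$ side by side.
- $\pi_j(P)=b(b(\cdots b(P)\cdots))$ is $P$ below a path of $j$ edges.

Different occurrences of $x$ always denote different variables. We have

$$L(PQ)=\{YZ: Y\in L(P),\ Z\in L(Q)\},\qquad L(c(P))=\{c(Y):Y\in L(P)\},$$

$$L(x(P))=\{T:\text{the subtree at some non-root vertex of }T\text{ is in }L(P)\}.$$

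In particular, $L(x)$ consists of all trees other than $\varepsilon$.

A *link* is an edge or a variable with one child port. We order links by the preorder of their lower ends. The *type* of a link with lower end $v$ is a pair. Its first entry says whether $v$ is a *leaf* or *inner*. Its second entry says whether $v$ is an *only* child, or the *first*, a *middle* or the *last* of several children.

Suppose that a fixed substitution turns $r$ into $T$. An edge of $T$ is *free* if it belongs to one of the substituted trees. The other edges of $T$ are the edges of $r$.

**Lemma 1** *Let a substitution turn $r\in\mathcal{OTT}_\Lambda$ into a tree $T$.*

1. *The edges of $r$ keep their labels, types and order in $T$. The height and the number of leaves of $T$ are at least those of $r$.*
2. *If $t$ is obtained from $T$ by turning some free edges into variables, then $L(t)\subseteq L(r)$. In particular, relabeling a free edge gives a tree in $L(r)$.*

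*Proof.* Substitution preserves the ancestor relation and the left-to-right order of the vertices of $r$. Each variable contributes at least one child to its upper end, at the position of the variable, and the vertices of $r$ receive no other new children. This gives (1). For (2), substituting a tree for an edge of a substituted tree $g$ keeps the chosen leaves of $g$ as leaves, in the same order. □

## 3 Learning models

Let $\mathcal U_k$ be the class of languages $L(H)$ with $H\subseteq\mathcal{OTT}_\Lambda$ and $|H|\le k$. Define $\mathcal U^1_k$ in the same way from $\mathcal{OTT}^1_\Lambda$.

We first describe inductive inference from positive data [1, 9]. A learner reads an enumeration $T_1,T_2,\dots$ of a target language and outputs a hypothesis $H_i$ after reading $T_i$. It *infers* a class if, for every target in the class and every enumeration, the following hold.

- It is *consistent*: $H_i$ covers $\{T_1,\dots,T_i\}$.
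- It is *conservative*: $H_{i+1}=H_i$ whenever $T_{i+1}\in L(H_i)$.
- The hypotheses converge to a representation of the target.

Its *update time* is the time spent on $H_i$, as a function of the total size $N$ of $T_1,\dots,T_i$. Polynomial time inference means inference with polynomial update time. Requirements such as the first two are needed to make the time bound meaningful, since an unconstrained learner can postpone its work [13].

The *minimal language problem* for $\mathcal U_k$ or $\mathcal U_k^1$ is the following. Given a finite set $S$ of trees of total size $N$, find at most $k$ term trees of the respective kind whose union is inclusion-minimal among the languages of the class that contain $S$.

Next we describe *prediction with membership queries* [3]. A learner receives classified examples drawn from an arbitrary distribution. It may also ask whether trees of its choice belong to the target. It must then classify a new random example with error probability at most $\eta$. A class is *polynomially predictable with membership queries* if this can be done in time polynomial in $1/\eta$ and in given bounds on the sizes of the target and the examples.

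## 4 Learning from positive data

We first identify term trees that a constant number of examples can force into any hypothesis.

**Definition 2** A term tree $q\in\mathcal{OTT}^1_\Lambda$ is *sorted* if, for each type, either all edges of that type precede all variables of that type, or all variables of that type precede all edges of that type. For a map $\lambda$ from types to labels, $q_\lambda$ is the tree obtained by replacing every variable of type $\tau$ by an edge labeled $\lambda(\tau)$.

**Lemma 2** *Let $q$ be sorted, and let $c_0,\dots,c_h\in\Lambda$ be distinct. Suppose that $H\subseteq\mathcal{OTT}_\Lambda$ has at most $h$ members and covers all $q_\lambda$ for which $\lambda$ takes values in $\{c_0,\dots,c_h\}$. Then $L(q)\subseteq L(r)$ for some $r\in H$.*

*Proof.* Say that $r$ *uses* a label $c$ at a type $\tau$ if, for some $\lambda$ with $\lambda(\tau)=c$, some substitution turning $r$ into $q_\lambda$ puts an edge of $r$ at the position of a variable of $q$ of type $\tau$.

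We claim that $r$ uses at most one label at $\tau$. Suppose that it uses two different labels $c$ and $c'$, through edges $e$ and $e'$. By Lemma 1, these edges have type $\tau$ and labels $c$ and $c'$. Assume that in $q$ the edges of type $\tau$ precede the variables of type $\tau$; the other case is symmetric.

Consider the substitution for $c$. All positions of variables of type $\tau$ carry the label $c$, so $e'$ lies on an edge of $q$. Since $e$ lies at the position of a variable, $e'$ precedes $e$ in $r$. The substitution for $c'$ shows in the same way that $e$ precedes $e'$. This contradiction proves the claim.

For each $\tau$, we can therefore choose $\lambda(\tau)\in\{c_0,\dots,c_h\}$ that no member of $H$ uses at $\tau$. Take $r\in H$ with $q_\lambda\in L(r)$. Every edge at the position of a variable of $q$ is free, so $L(q)\subseteq L(r)$ by Lemma 1. □

Next we describe hard sets of trees by forbidden patterns. We restrict the patterns so that they can later be assembled into a sorted term tree.

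**Definition 3** A tree is *branching* if it is not $\varepsilon$ and no vertex has exactly one child. For a finite set $\mathcal P\subseteq\mathcal{OTT}^1_\Lambda$, let $W(\mathcal P)$ be the set of branching trees outside $L(\mathcal P)$. A term tree $P\ne\varepsilon$ in $\mathcal{OTT}^1_\Lambda$ is *tame* if

- no edge leads to an only child,
- every variable leads to an only child or has type (leaf, last), and
- $P$ does not have both an edge and a variable of type (leaf, last).

If $P$ is tame, so is $x(P)$. If a tame term tree has no link of type (leaf, last), then replacing one subexpression $c(x)$ by $c(P)$ with $P$ tame gives a tame term tree.

The *profile* of a tree $c_1(T_1)\cdots c_l(T_l)$ is obtained by replacing each $T_i\ne\varepsilon$ by $x$. We regard it both as a term tree and as a word over the $2|\Lambda|$ letters $c$ and $c(x)$. For a finite nonempty set $U$ of profiles, let $U'$ be the set of all prefixes of its words, including the empty word. Let $U''$ be the set of words outside $U'$ that extend a word of $U'$ by one letter. Put

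$$\mathit{Not}(U)=\{v\in (U'\setminus U)\cup U'' : v\text{ has at least two letters}\}\ \cup\ \{v\,x: v\in U''\}.$$

This set is computable in polynomial time, and its members are tame. The language $L(v)$ consists of the trees with profile $v$, and $L(v\,x)$ consists of those whose profile properly extends $v$. Hence a branching tree lies in $L(\mathit{Not}(U))$ exactly when its profile is not in $U$.

**Lemma 3** *Let $K\in\mathrm{EXPTIME}$. From a string $w$, one can compute in polynomial time a set $\mathcal R$ of tame term trees such that $W(\mathcal R)\neq\emptyset$ if and only if $w\in K$. All edges of trees in $W(\mathcal R)$ are labeled $a$.*

*Proof.* It is EXPTIME-complete to decide whether given top-down tree automata $A_1,\dots,A_n$ accept a common term [14]. By the usual binary encoding, we may assume that every symbol has arity $0$ or $2$. We may also assume that each automaton has one initial state and at least one transition. Reduce $w$ to such an instance, and number the transitions of $A_i$ by an interval $\Delta_i=\{2,3,\dots\}$.

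Consider binary trees in which each node has zero or two children and carries a tuple $(j_1,\dots,j_n)\in\Delta_1\times\dots\times\Delta_n$. A common accepted term exists exactly when one of these trees satisfies the following conditions.

- (R1) All transitions at a node read the same symbol, whose arity is the number of children of the node.
- (R2) The $i$-th transition at a child starts in the state that the $i$-th transition at its parent sends to that child.
- (R3) All transitions at the root start in initial states.

The *code* of a node is $a\;a(a^{j_1})\cdots a(a^{j_n})$, followed by $a(Z_1)\,a(Z_2)$ if the node has children with codes $Z_1,Z_2$. Codes are branching. Put $B_0=a\;a(x)^n$ and $B_2=a\;a(x)^{n+2}$. The subtrees of a code that lie in $L(\{B_0,B_2\})$ are exactly the codes of its nodes. To *forbid $P$ everywhere* means to put both $P$ and $x(P)$ into $\mathcal R$.

Put $\mathit{Not}(\{B_0,B_2\})$ into $\mathcal R$, and forbid the following everywhere:

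- $B_0$ and $B_2$ with the $i$-th variable, $i\le n$, replaced by a member of $\mathit{Not}(\{a^j:j\in\Delta_i\})$;
- $B_2$ with one of its last two variables replaced by a member of $\mathit{Not}(\{B_0,B_2\})$.

These term trees are tame. By induction from the root, a branching tree avoids them exactly when it is a code.

A violation of (R1), (R2) or (R3) involves at most two transitions, located at one node or at a node and one child. To describe it, start from $B_0$ or $B_2$. If a child is involved, replace the variable for that child by $B_0$ or $B_2$. Then write $a^j$ in place of the variable for each offending transition $j$. Forbid everywhere all descriptions of violations of (R1) and (R2), and put the descriptions for (R3) themselves into $\mathcal R$.

There are polynomially many descriptions. They are tame, since $j\ge2$ and all their variables lead to only children. Now $W(\mathcal R)$ is the set of codes satisfying (R1)–(R3). □

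A *frame* $F$ is a tree with one distinguished leaf. We write $F[P]$ for the result of identifying this leaf with the root of $P$. The next lemma replaces a whole set of forbidden patterns by one term tree.

**Lemma 4** *Fix $k\ge2$. Let $\mathcal P\subseteq\mathcal{OTT}^1_\Lambda$ be finite, and suppose that no tree in $W=W(\mathcal P)$ has a subtree of the form $b\,b(Z)$. One can compute in polynomial time a term tree $q\in\mathcal{OTT}^1_\Lambda$ and a frame $F$ with the following properties.*

1. *If $Y\ne\varepsilon$ and $Y\notin W$, then $F[Y]\in L(q)$.*
2. *If $Y\in W$, then $F[Y]\notin L(q)$. This remains true after any relabeling of edges of $F$.*
3. *$L(q)\subseteq L(\pi_i(x(\pi_j(\varepsilon))))$ for all $i,j\ge0$ with $i+j<k$.*
4. *$L(q)$ contains no path, and it contains a tree that is not of the form $F[Y]$.*
5. *If all members of $\mathcal P$ are tame, then $q$ is sorted.*

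*Proof.* Let $E_1,\dots,E_m$ list the following term trees, group by group:

- (G1) $b\,x(c)\,b$ for $c\in\Lambda$;
- (G2) $b\,x(c(x))\,b$ for $c\in\Lambda$;
- (G3) $x(b\,b(P))$ for the $P\in\mathcal P$ without a variable of type (leaf, last);
- (G4) $x(b\,b(P))$ for the other $P\in\mathcal P$.

Thus $E_i$ is $b\,x(Q_i)\,b$ or $x(Q_i)$ for some $Q_i$. Let $Q_i^\circ$ be $Q_i$ with each variable replaced by an edge labeled $a$. Put

$$V=b\;b(Q_1^\circ)\cdots b(Q_m^\circ)\;b,\qquad M[Y]=b\;b\big(b\,b(Y)\big)\;b .$$

Then $V\in L(E_i)$ for every $i$, and the height of $V$ is the largest height of an $E_i$.

Define chains by $\langle\,;Z\rangle=Z$ and

$$\langle X_1,\dots,X_l;Z\rangle=b(X_1)\;b\big(\langle X_2,\dots,X_l;Z\rangle\big).$$

We call $X_j$ the $j$-th *side tree*. Put

$$C=\langle E_1,\dots,E_m;x\rangle,\qquad 
J[Y]=\langle \underbrace{V,\dots,V}_{m-1},M[Y],\underbrace{V,\dots,V}_{m-1};b\rangle,$$

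$$q=\pi_k\big(\pi_k(\varepsilon)\;x(C)\;b(x)\big),\qquad 
F[Y]=\pi_k\big(\pi_k(\varepsilon)\;b(J[Y])\;b(b)\big).$$

For $1\le j\le 2m-1$, let $z_j$ be the root of the subchain of $J[Y]$ that starts with the $j$-th side tree.

(1) If $Y$ is not branching, then $M[Y]\in L(E_i)$ for some $E_i$ in (G1) or (G2). Otherwise $Y\in L(\mathcal P)$, and the same holds for some $E_i$ in (G3) or (G4). In both cases the subtree at $z_{m-i+1}$ lies in $L(C)$, because $E_i$ faces $M[Y]$ and every other $E_j$ faces $V$. Hence $F[Y]\in L(q)$.

(2) Let $Y\in W$, and let $T$ be $F[Y]$ with the edges of $F$ relabeled arbitrarily. Let $M'$ be the resulting version of $M[Y]$. The tree $M'$ is branching, so it matches no $E_i$ in (G1) or (G2). By the assumption on $W$, a subtree of $M'$ of the form $b\,b(Z)$ must have $Z=Y$. Since $Y\notin L(\mathcal P)$, the tree $M'$ matches no $E_i$ in (G3) or (G4) either.

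Suppose that $T\in L(q)$. Then the subtree at some vertex $z$ lies in $L(C)$. This vertex has exactly two children, so it lies in a side tree or is one of the $z_j$.

- It is not in a copy of $V$, since $C$ is higher than $V$.
- It is not in $M'$, since every tree in $L(C)$ has a vertex with exactly one child, on account of $E_1$.
- If $z=z_j$, the edges of $C$ force $E_1,\dots,E_m$ to match the side trees numbered $j,\dots,j+m-1$, where $j+m-1\le2m-1$. These include the $m$-th side tree $M'$, which matches no $E_i$.

So $T\notin L(q)$.

(3) A tree in $L(q)$ has the form $\pi_i(T')$, and $\pi_j(\varepsilon)$ is the subtree of $T'$ at a non-root vertex of the side path $\pi_k(\varepsilon)$.

(4) The term tree $q$ has more than one leaf. Replacing all its variables by edges labeled $a$ gives a tree that differs from every $F[Y]$ at the position of the variable above $C$.

(5) The variables of $q$ have four types. Links of these types can occur only in the following places.

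| type | edges | variables |
|---|---|---|
| (inner, middle) | (G3), (G4) | above $C$, (G1), (G2) |
| (inner, only) | the two paths, (G2) | (G3), (G4) |
| (leaf, only) | the side path, (G1) | (G2) and later |
| (leaf, last) | (G1), (G2), (G3) | (G4) |

In the first row the variables precede the edges. In the other rows the edges precede the variables. □

We now construct the sample.

**Lemma 5** *Fix $K\in\mathrm{EXPTIME}$ and integers $h,k$ with $2\le h\le k$ and $h<|\Lambda|$. From a string $w$, one can compute in polynomial time a set $S$ of trees for which there is a language $L_*$ with the following properties.*

1. *$S\subseteq L_*$ and $L_*\in\mathcal U^1_{k-h+2}$.*
2. *Every language in $\mathcal U_k$ that contains $S$ contains $L_*$.*
3. *From $w$ and any $H\subseteq\mathcal{OTT}_\Lambda$ with $|H|\le k$ and $L(H)=L_*$, one can decide in polynomial time whether $w\in K$.*

*Proof.* Apply Lemma 3 to the complement of $K$ and to $K$, obtaining $\mathcal R_0$ and $\mathcal R_1$. Exactly one of the sets $W_0=W(\mathcal R_0)$ and $W_1=W(\mathcal R_1)$ is nonempty. Call it $W_\beta$. Then $w\in K$ if and only if $\beta=1$.

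Choose distinct labels $c_0=a,\ c_1=b,\ c_2,\dots,c_h$, and put

$$d_i=c_i^{\,i}\;a\;c_i^{\,h+1-i}\quad(1\le i\le h),\qquad D=\{d_1,\dots,d_h\},\qquad u_0=a^h,\qquad u_1=b^{h+1}.$$

Let $\mathcal P$ consist of $\mathit{Not}\big(D\cup\{u_0\,a(x),\,u_1\,a(x)\}\big)$ and all $u_\gamma\,a(P)$ with $\gamma\in\{0,1\}$ and $P\in\mathcal R_\gamma$. These term trees are tame, and

$$W=W(\mathcal P)=D\cup\{u_\beta\,a(Z):Z\in W_\beta\}.$$

In a tree of $W$, the root has at least three children and all deeper edges are labeled $a$. So Lemma 4 applies and gives a sorted $q$ and a frame $F$. Put

$$S_0=\{F[d_1],\dots,F[d_h]\}\cup\{\pi_j(\varepsilon):1\le j\le k-h\},$$

$$S=S_0\cup\{q_\lambda:\lambda\text{ takes values in }\{c_0,\dots,c_h\}\},\qquad L_*=L(q)\cup S_0 .$$

The computation of $S$ does not require knowledge of $\beta$.

(1) Let $p_0=x\,a\,x$ and $p_1=x^{h+2}$. Both cover $D$. No tree $u_1\,a(Z)$ lies in $L(p_0)$, and no tree $u_0\,a(Z)$ lies in $L(p_1)$. Hence $L(p_{1-\beta})\cap W=D$. By Lemma 4(1),

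$$L(q)\cup L(F[p_{1-\beta}])=L(q)\cup\{F[d_1],\dots,F[d_h]\}.$$

Adding the $k-h$ paths gives a representation of $L_*$ by $k-h+2$ term trees. Clearly $S\subseteq L_*$.

(2) Let $H$ cover $S$, with $|H|\le k$. We show that $L(q)\subseteq L(r)$ for a single member $r\in H$.

A member that covers one of the paths in $S_0$ is itself a path with fewer than $k$ links, and its edges are labeled $b$. If it has a variable, its language contains some $L(\pi_i(x(\pi_j(\varepsilon))))$ with $i+j<k$. It then contains $L(q)$ by Lemma 4(3).

Otherwise the $k-h$ paths are themselves members of $H$. At most $h$ members remain to cover the trees $q_\lambda$, and Lemma 2 applies.

(3) Let $L(H)=L_*$ and $|H|\le k$. We first determine the form of the members that cover trees in $S_0$.

Relabeling an edge of a path in $S_0$ gives a tree outside $L_*$. By Lemma 1(2), a member covering such a path has no variable. Thus the $k-h$ paths are members of $H$.

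Suppose that $r\in H$ covers $F[d_i]$. Changing the label of an edge of $F$ in $F[d_i]$ gives a tree outside $L(q)$, by Lemma 4(2). This tree is also outside $S_0$, since the trees $F[d_j]$ have the same shape and agree on $F$. By Lemma 1(2), no edge of $F$ is free. Hence $r$ contains $F$, starting at the root. Any further edge or variable attached to a vertex of $F$ would give that vertex a further child, so it must be attached to the distinguished leaf. Therefore $r=F[p]$ for a term tree $p$ with $d_i\in L(p)$.

By the proof of (2), some member has a language containing $L(q)$. By Lemma 4(4), it is neither one of the $k-h$ paths nor of the form $F[p]$. So at most $h-1$ members cover the $h$ trees $F[d_i]$. Consequently $H$ has a member $F[p]$ such that $p$ covers $d_i$ and $d_j$ for some $i<j$. We can find one in polynomial time, since $p$ has at most $h+3$ vertices.

The term tree $p$ has height one. The only label common to $d_i$ and $d_j$ is $a$, which occurs once in each. So $p$ has at most one edge, and its label is $a$. Note that a term tree of height one with no edges and $s$ leaves covers every tree whose root has at least $s$ children. There are two cases.

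- *$p$ has no edge.* It has at most $h+2$ leaves, so it covers every tree $u_1\,a(Z)$. Put $\gamma=1$.
- *$p$ has an edge.* Let $s$ and $s'$ be the numbers of leaves to its left and right. From $d_i$ we get $1\le s\le i$. From $d_j$ we get $1\le s'\le h+1-j\le h-i$. So $p$ covers every tree $u_0\,a(Z)=a^i\;a\;\big(a^{h-i-1}\,a(Z)\big)$. Put $\gamma=0$.

Suppose that $\gamma=\beta$, and take $Z\in W_\beta$. Then $F[u_\beta\,a(Z)]$ lies in $L(H)$. It is not in $S_0$, and by Lemma 4(2) it is not in $L(q)$. This contradicts $L(H)=L_*$. Hence $\beta=1-\gamma$, which decides whether $w\in K$. □

**Theorem 1** *There is an absolute constant $\delta>0$ such that the following hold for every finite $\Lambda$ with $|\Lambda|\ge3$ and every $k\ge2$.*

1. *Neither the minimal language problem for $\mathcal U^1_k$ nor that for $\mathcal U_k$ can be solved in time $2^{O(N^\delta)}$.*
2. *No consistent and conservative learner whose hypotheses consist of at most $k$ term trees in $\mathcal{OTT}_\Lambda$ infers $\mathcal U^1_k$ from positive data with update time $2^{O(N^\delta)}$.*
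3. *If $k<|\Lambda|$, no such learner infers even $\mathcal U^1_2$ with this update time.*

*Proof.* By the time hierarchy theorem, there is a language $K\in\mathrm{EXPTIME}$ that is not decidable in time $2^{O(n)}$. Apply Lemma 5 with $h=2$ for (1) and (2), and with $h=k$ for (3). For $|w|=n$, the sample $S$ has total size $N=O(n^e)$. The exponent $e$ depends only on $K$, since $k$ and $\Lambda$ affect only constant factors. Put $\delta=1/e$.

By Lemma 5(1) and (2), every solution $H$ of the minimal language problem for $S$ satisfies $L(H)=L_*$.

The same is true of the hypothesis $H$ that a learner outputs after reading $S$. Indeed, consistency and Lemma 5(2) give $L_*\subseteq L(H)$. Extend the input to an enumeration of $L_*$, which is a legal target by Lemma 5(1). Being conservative, the learner never abandons $H$. Since it converges to the target, $L(H)=L_*$.

In each case, the stated time bound and Lemma 5(3) would decide $K$ in time $2^{O(n)}$, a contradiction. □

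The variables of $q$ have only four types. Thus the samples used in (1) and (2) consist of at most $81+k$ trees.

Next we show that exponential time suffices. We also determine the complexity of answering the restricted subset queries of [11] for $\mathcal{OTT}^1_\Lambda$, when the target is part of the input.

**Theorem 2** *Let $\Lambda$ be finite with $|\Lambda|\ge2$, and fix $k$. Deciding whether $L(t)\subseteq L(t')$ for $t,t'\in\mathcal{OTT}^1_\Lambda$ is EXPTIME-complete. The minimal language problem for $\mathcal U^1_k$ is solvable in time $2^{N^{O(1)}}$, and $\mathcal U^1_k$ is inferable with this update time.*

*Proof.* Apply Lemma 4 to the set $\mathcal R$ of Lemma 3. Then $L(F[x])\subseteq L(q)$ if and only if $W(\mathcal R)=\emptyset$. This proves hardness.

The recursive description of $L(t)$ in Section 2 gives a nondeterministic automaton on unranked trees of polynomial size. For each vertex $v$ of $t$, its states certify that a subtree matches the subtree of $t$ at $v$, or contains such a match. Inclusion of these automata, and of their finite unions, is decidable in exponential time [7].

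Given $S$, members that cover no example may be discarded, and the other members have size at most $N$. So we can list all relevant covers and select a minimal one in exponential time.

Every tree belongs to only finitely many term tree languages. By Wright's theorem [18], $\mathcal U^1_k$ therefore has *finite elasticity*: there are no infinite sequences of trees $T_1,T_2,\dots$ and languages $L_1,L_2,\dots$ in the class with $T_1,\dots,T_i\in L_i$ and $T_{i+1}\notin L_i$ for all $i$. Let the learner compute a minimal cover at the start and whenever its hypothesis becomes inconsistent. By finite elasticity, it changes its hypothesis finitely often. Its last language contains the target, and equals it by minimality. □

## 5 Learning using membership queries

Theorem 1 concerns learners that output term trees. We now allow arbitrary hypotheses. Angluin and Kharitonov [3] proved that Boolean formulas are not polynomially predictable with membership queries if any one of the following is intractable: testing quadratic residues modulo a composite, inverting RSA, or factoring Blum integers. As in their reductions, we arrange that the answers to ill-formed queries do not depend on the unknown formula.

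**Theorem 3** *Let $\Lambda$ be finite with $|\Lambda|\ge2$. If $\mathcal U^1_2$ is polynomially predictable with membership queries, then so are Boolean formulas. This holds even if the learner is given one positive example of each of the two term trees.*

*Proof.* Let $f$ be a formula of size at most $s$ in $n$ variables. By Spira's theorem [15], it has an equivalent formula of depth $O(\log s)$. After duplicating subformulas, we may assume that $f$ is a complete binary formula of a known depth $l=O(\log s)$. It has literals at height $0$, AND gates at odd heights and OR gates at positive even heights.

For $y\in\{0,1\}^{2n}$, regarded as an assignment to the $2n$ literals, define

$$G_0(y)=a(a^{2+y_1})\cdots a(a^{2+y_{2n}}),$$

$$G_j(y)=\begin{cases}a(G_{j-1}(y))\;a(G_{j-1}(y))& j\text{ odd},\\ a\;a(G_{j-1}(\mathbf 1))\;a(G_{j-1}(y))\;a(G_{j-1}(\mathbf 1))\;a& j>0\text{ even},\end{cases}$$

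where $\mathbf 1=(1,\dots,1)$. If $g$ is the $i$-th literal, let $P_g=a(x)^{i-1}\,a(a^3)\,a(x)^{2n-i}$. For the gates, let

$$P_{g\wedge g'}=a(P_g)\,a(P_{g'}),\qquad P_{g\vee g'}=x\;a(P_g)\,a(P_{g'})\;x .$$

By induction, a subformula $g$ of height $j$ is true under $y$ if and only if $G_j(y)\in L(P_g)$. This is immediate for literals and AND gates. At an OR gate, the two edges must be matched with the second and third children of the root, or with the third and fourth. So one of $P_g,P_{g'}$ faces $G_{j-1}(y)$. The other faces $G_{j-1}(\mathbf 1)$, which it matches because every subformula is true under $\mathbf 1$.

For $w\in\{0,1\}^n$, let $G(w)=G_l(y)$, where $y$ lists the values of the literals under $w$. The trees $G(w)$ and the term tree $P_f$ have size $O(n3^l)$.

We construct a set $\mathcal P$, independent of $f$, with $W(\mathcal P)=\{G(w):w\in\{0,1\}^n\}$. Let $\widehat G$ be $G_l(y)$ with every occurrence of $a^{2+y_i}$ that depends on $y$ replaced by $x$. For an inner vertex $v$ of $\widehat G$, let $U_v=\{a^2,a^3\}$ if the subtree at $v$ is $x$. Otherwise let $U_v$ consist of the profile that all $G_l(y)$ have at $v$.

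For each such $v$ and each $P\in\mathit{Not}(U_v)$, put the following term tree into $\mathcal P$. In $\widehat G$, replace the subtree at $v$ by $P$, and replace by $x$ the subtree at each inner sibling of $v$ or of an ancestor of $v$. By considering a highest vertex with a wrong profile, we see that a branching tree avoids these term trees exactly when it is $\widehat G$ with each variable replaced by $a^2$ or $a^3$.

Finally, consider each pair of variables of $\widehat G$ that stand for equal or complementary literals. Add the two copies of $\widehat G$ in which just this pair is filled inconsistently. The resulting $\mathcal P$ is as required and is computable in polynomial time.

Let $q$ and $F$ be given by Lemma 4 with $k=2$. They depend only on $n$ and $l$. By Lemma 4(1) and (2),

$$L(\{q,F[P_f]\})=L(q)\ \cup\ \{F[G(w)]:f(w)=1\},$$

and no $F[G(w)]$ lies in $L(q)$.

We run the assumed predictor on this target, translating each example $w$ into $F[G(w)]$. A membership query $T$ is answered as follows.

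- If $T\in L(q)$, which is decidable in polynomial time [16], answer "yes".
- If $T=F[G(w)]$ for some $w$, ask for $f(w)$ and return the answer.
- Otherwise answer "no".

Any $q_\lambda$ and the tree $F[G_l(\mathbf 1)]$ are positive examples of the two members, and neither depends on $f$. We thus obtain a polynomial time predictor for $f$. □

Equivalence queries can be simulated by random examples [2]. Hence, under any of the three assumptions above, $\mathcal U^1_2$ is not exactly identifiable in polynomial time from membership and equivalence queries, with any hypotheses that can be evaluated in polynomial time.

## 6 Conclusions

We have studied the problem on unions of term trees proposed in [11]. For every finite $\Lambda$ with $|\Lambda|\ge3$ and every $k\ge2$, consistent and conservative inference of unions of at most $k$ term trees, with such unions as hypotheses, needs time exponential in a power of the sample size. No unproved assumption is involved. For finite $\Lambda$ with $|\Lambda|\ge2$, unions of two term trees are also cryptographically hard to predict with membership queries.

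Our lower bound for positive data does not cover $|\Lambda|\le2$, because Lemma 2 needs more labels than term trees. We leave these two alphabet sizes open.
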